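# The Price of Ambiguity: Linear Classification under Subset Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under subset privacy, a respondent reports a set that contains her record. We study how the size of that set governs the cost of learning a linear classifier. A record has a binary label and $d$ attributes over a fixed alphabet, and the population is linearly separable but otherwise arbitrary. Each respondent must stay hidden among $k$ records, and the collector may adapt over $r$ rounds. We prove that every such protocol, truthful or not, needs $kd^{-O(r)}$ respondents, while $O(kd^2)$ suffice in one round. The sample complexity is therefore $k^{1+o(1)}$ whenever $r=o(\log k/\log d)$. For $k\le 2^{d^{1/6}}$, we give a protocol with $O(d^3+kd^{2-(r-1)/15})$ respondents, each of whom truthfully answers one multiple-choice question. For superpolynomial $k$ in this range, $\Theta(\log k/\log d)$ rounds are necessary and sufficient for a polynomial sample size. The bounds concern samples and rounds, and not computing time.

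**Index Terms.** Categorical data, Classification, Interaction, Local privacy, Set observation.

## I. Introduction

Personal records are often collected in order to train a predictor, and the people who hold them may be unwilling to disclose them exactly. Wang and Ding [1] proposed *subset privacy* for this situation. A respondent names a set containing her record, and the report reveals nothing beyond that containment. In the missing-data literature, such reports are said to be coarsened at random [2], [3]. Wang and Ding developed estimation and independence testing. They left open regression and classification, high-dimensional data, and the optimal tradeoff between privacy and utility. We address these questions for linear classification.

Much more is known under local differential privacy, which is closely tied to statistical queries [4]. Daniely and Feldman [5] showed that learning halfspaces on $d$ bits without interaction takes $2^{\Omega(d)}e^{-\alpha}$ respondents at privacy level $\alpha$. Dagan and Feldman [6] proved an exponential one-round bound for large margins and asked about several rounds. Edmonds, Nikolov and Pitassi [7] characterized one-round agnostic learning under strong privacy. A recent preprint [8] studies classification under one particular mechanism, the erasure of training coordinates.

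Subset privacy can be far weaker than differential privacy, because a report may disclose almost the entire record. The bounds in [5]–[7] give no information in that regime. One might hope that a well-designed mechanism could withhold a few bits at almost no cost. We show that this depends on how often the collector can adapt.

**Example 1 (Hiding a few bits).** Each respondent has $d$ binary attributes and wants to remain among $k=2^{(\log_2 d)^2}$ candidates. She may thus disclose all but $(\log_2 d)^2$ bits. She can do so by listing her record with $k-1$ random decoys, which multiplies the sample size by about $k$. Our results show that any protocol with $o(\log d)$ rounds needs $k^{1-o(1)}$ respondents. They also show that $O(\log d)$ rounds bring the number down to $O(d^3)$.

This work makes three contributions. First, we prove a lower bound of $kd^{-O(r)}$ for every $k$ and every protocol, including protocols that lie or return to the same respondent. It extends to logistic regression with polynomially large scores when $r$ is fixed. Second, for $k\le2^{d^{1/6}}$ we construct a truthful protocol in which each further round divides the cost of privacy by a power of $d$. Finally, we combine these bounds. Up to polynomial factors in $d$, the sample complexity in that range is $1+kd^{-\Theta(r)}$. Lying and private randomness can therefore save at most a constant factor in the number of rounds needed for a polynomial sample size.

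Section II formulates the problem. Section III presents the lower bound, and Section IV presents the protocol and the tradeoff. Section V concludes. The appendices contain the proofs.

## II. Formulation

**Notation.** Let $[p]=\{1,\dots,p\}$, $\mathcal X=[p]^d$, $N=p^d$ and $\mathcal Z=\mathcal X\times\{\pm1\}$, where $p,d\ge2$. We write $P[f]$ for an expectation and $PW$ for the output law of a channel $W$. Total variation and Kullback–Leibler divergence are TV and KL, and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The *oscillation* of a function on a set is its maximum minus its minimum. We put $\operatorname{sign}0=1$.

### A. The learning problem

A *score* is an additive function $S(x)=\sum_j s_j(x_j)$, that is, a linear function of the indicator coding of $x$.

**Definition 1 (Separable population).** A law $P$ on $\mathcal Z$ is *separable with margin* $\gamma>0$ if some score with $\max_x|S(x)|\le1$ satisfies $yS(x)\ge\gamma$ on the support of $P$. It is *separable* if this holds for some $\gamma>0$.

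**Definition 2 (Protocol).** There are $n$ respondents with i.i.d. records $Z_i\sim P$. The initial history $h_0$ consists of public coins. In round $t\le r$, the respondents independently send messages with laws $K_{i,t}(\cdot\mid Z_i,h_{t-1})$, and these messages are appended to form $h_t$. The collector then outputs a classifier $\hat\psi:\mathcal X\to\{\pm1\}$ as a function of $h_r$. Its *error* is $P(\hat\psi(X)\ne Y)$. All alphabets are finite.

The output need not be linear. A respondent may speak in any number of rounds. Private coins kept between rounds are covered by taking the $K_{i,t}$ to be conditional laws.

### B. Quantification of privacy

**Definition 3 (Ambiguity).** A channel $W$ from $\mathcal Z$ has *ambiguity at least* $k$ if
$$\sum_o\max_z W(o\mid z)\le 2N/k .$$
A protocol has ambiguity at least $k$ if each channel $Z_i\mapsto h_r$ does, whatever rule the other respondents use to generate their messages from the history.

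Equivalently, a uniformly distributed record cannot be guessed with probability above $1/k$. This is the prediction leakage of [1] at the uniform population, and it is a bound on maximal leakage [9]. Post-processing cannot decrease ambiguity. The definition covers the following cases.

- A subset mechanism whose reports have at least $k$ elements has ambiguity at least $k$.
- The product mechanism of [1] with independent designs has ambiguity at least $(p/2)^d$, even if the label is released openly.
- An $\alpha$-locally differentially private mechanism has ambiguity at least $2Ne^{-\alpha}$.

Our upper bounds use a much narrower class.

**Definition 4 (Partition protocol).** In a *$k$-partition protocol*, each respondent is asked once. She is shown a public random partition of $\mathcal Z$ into sets of at least $k$ records, and she names the set containing her own.

Such a protocol has ambiguity at least $k$. Given the earlier rounds, each question is a conditional design in the sense of [1].

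Let $n^*(r,k)$ be the least $n$ for which some $r$-round protocol of ambiguity at least $k$ has expected error at most $1/4$ on every separable population.

## III. A Lower Bound for All Protocols

### A. Main bound

**Theorem 1 (Lower bound).** *Let $r\ge1$, $0<\epsilon<1/2$ and $L=\lceil100r\log_2(N)/\epsilon\rceil$. Suppose that an $r$-round protocol of ambiguity at least $k$ has expected error at most $1/2-\epsilon$ on every population that is separable with margin $L^{-48r}$. Then*
$$n\ge kL^{-160r}.$$

For example, for fixed $p\ge4$ the product mechanism with independent designs needs $(p/2)^d d^{-O(1)}$ respondents to reach error $0.49$.

The hard population concentrates near a hyperplane that is drawn in $r+1$ increasingly fine levels. Each level moves the hyperplane slightly. A small background population is adjusted so that this move leaves many moments unchanged. Signed weights with vanishing moments nearly cancel on every set chosen in advance, so each round uncovers only one level.

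Hiding a shifted atom behind a light diffuse component is an idea of [6]. The cancellation adapts Alexander's finite-difference method in discrepancy theory, as presented in [10]. Revealing one hidden vector per round goes back to Nemirovski [11]. To obtain the first power of $k$, we must also control reports that barely cross the hyperplane. We do this with an inequality in the spirit of the winner-gap bounds of Beier and Vöcking [12].

### B. Extension to logistic regression

**Corollary 1 (Logistic regression).** *Let $\epsilon<1/4$ and define $L$ as above. Consider all populations with $P(Y=y\mid x)=(1+e^{-yS(x)})^{-1}$ for a score satisfying $\max|S|\le L^{49r}$. Suppose that an $r$-round protocol of ambiguity at least $k$ has expected error within $1/2-2\epsilon$ of the Bayes error on all of them. Then $n\ge kL^{-160r}$.*

## IV. A Truthful Protocol

Throughout this section, $p$ and a target error $\epsilon\in(0,1/2)$ are fixed, and constants may depend on them.

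### A. One round

Random partitions are a familiar tool in distributed inference [13]. The cost of the following version is proportional to the part of the domain that remains to be learned.

**Lemma 1 (Random decoys).** *Let $2\le k\le N$ and $\mathcal U\subseteq\mathcal X$. There is a one-round $k$-partition protocol with $O(d^2(1+k|\mathcal U|/N))$ respondents such that*
$$\mathbb E\,P(X\in\mathcal U,\ \hat\psi(X)\ne Y)\le\epsilon/2$$
*for every separable $P$.*

### B. Several rounds

The earlier rounds will shrink $\mathcal U$. We seek partitions in which a hyperplane cuts few parts, as in geometric range searching [14]. Hiding a random block of attributes achieves this at first, by the noise stability of halfspaces [15]. The difficulty is to repeat the step near the hyperplanes already found. We do so by maintaining a product structure whose factors have no outliers.

For a block of $b$ attributes, put $q=bp$. Call $B\subseteq[p]^b$ *balanced* if the following holds for every score on $[p]^b$ with oscillation $\omega>0$ on $B$: each closed interval of length $\omega/(3q)$ misses the scores of at least $|B|/q$ points of $B$.

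**Lemma 2 (Balanced pieces).** *Every subset of $[p]^b$ is a disjoint union of at most $q^3$ balanced sets.*

This is a form of outlier removal [16], which we prove using barycentric spanners [17].

Now let $2\le k\le2^{d^{1/6}}$, with $d$ large. By leaving rounds unused, assume that $r\le1+\lceil15\ln k/\ln d\rceil$. Set
$$b=\lceil\log_2(8k^2d^{2r})\rceil,\qquad J=\lfloor d/b\rfloor,\qquad J_0=\lfloor J/(4r)\rfloor .$$
Fix $J$ disjoint blocks of $b$ attributes. A *box* is a product of one factor $B_j\subseteq[p]^b$ per block and a single value for each remaining attribute. Each factor is either a singleton (*closed*) or a balanced set of size at least $k$ (*open*). To *tidy* a set, split it by Lemma 2 and break all pieces of size below $k$ into singletons.

Initially, tidy $[p]^b$ in every block and form all the resulting boxes. A box with at least $J/2$ open factors is *active*, and the others are *deferred*. Each round $t<r$ uses new respondents and has four steps.

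1. **Ask.** Each respondent receives a uniform public pair $(j,y_0)\in[J]\times\{\pm1\}$. Suppose that her label is $y_0$ and that she lies in an active box whose factor $B_j$ is open. She then gives an *informative* report, consisting of $y_0$, the set $B_j$, and all attributes outside block $j$. All other records form a single further answer.
2. **Fit.** Choose a score $S_t$ such that every informative report contains a record with $yS_t(x)>0$. If there is none, take $S_t=0$. This is the consistency rule of superset learning [18].
3. **Refine.** In each active box, rank the open factors by the oscillation of their contribution to $S_t$. Call the $J_0$ largest the *top* factors, and let $R$ be the smallest oscillation among them. If $R=0$, label the whole box by $\operatorname{sign}S_t$ and remove it. Otherwise, break the top factors into singletons. Cut each other open factor into at most $J$ sets of oscillation at most $R/J$, and tidy these sets. The products of the new factors are the *children* of the box.
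4. **Label.** If $|S_t|>R$ throughout a child, label it by $\operatorname{sign}S_t$ and remove it. Any other child becomes active if it has at least $J/2$ open factors, and is deferred if not.

In round $r$, apply Lemma 1 to the set $\mathcal U$ of unlabeled points.

**Theorem 2 (Upper bound).** *Fix $p$ and $\epsilon$. A $k$-partition protocol attains expected error at most $\epsilon$ on every separable population with*

*(a) one round and $O(kd^2)$ respondents, for all $2\le k\le N$;*

*(b) at most $r$ rounds and $O(d^3+kd^{2-(r-1)/15})$ respondents, for all $r\ge1$, all sufficiently large $d$, and $2\le k\le2^{d^{1/6}}$.*

### C. The tradeoff

**Corollary 2 (Price of ambiguity).** *Fix $p$. There is a constant $C$ such that, for all large $d$, all $r\ge1$ and $2\le k\le2^{d^{1/6}}$,*
$$kd^{-480r}\le n^*(r,k)\le C\bigl(d^3+kd^{2-(r-1)/15}\bigr).$$
*The left inequality holds for all $2\le k\le N$. As $d\to\infty$, the following hold.*

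*(i) If $k\le N$ and $r=o(\log k/\log d)$, then $n^*(r,k)=k^{1+o(1)}$.*

*(ii) If $k\le2^{d^{1/6}}$ and $\log k/\log d\to\infty$, then for each fixed $A\ge4$ the least $r$ with $n^*(r,k)\le d^A$ is $\Theta(\log k/\log d)$.*

## V. Conclusion and Further Remarks

With $o(\log k/\log d)$ rounds, no mechanism improves on random decoys by a power of $k$. For $k\le2^{d^{1/6}}$, a constant multiple of $\log k/\log d$ rounds makes the sample size polynomial, using truthful answers only.

Several questions remain. First, we have no matching multi-round upper bound for $k>2^{d^{1/6}}$. For binary attributes, polynomially many rounds and respondents suffice there by known statistical-query algorithms; see [5]. Second, our protocol is not computationally efficient, and we have not optimized the constants in the exponents. Finally, ambiguity counts candidate records. Theorem 2 does not guarantee that a reported set has large probability under the unknown population, and it would be useful to achieve that as well.

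## Appendix A. Proofs for Section III

Note that $L\ge400r$, $L\ge200\log_2N\ge200d$ and $\epsilon L\ge100r$. Put $\rho=L^{-6}$.

### A. Gaussian scores

A *Gaussian score* is
$$G(x)=(d+1)^{-1/2}\Bigl(\theta_0+\sum_j\theta_{j,x_j}\Bigr),$$
where the entries of $\theta$ are independent standard normal variables. Each $G(x)$ has variance one. For $x\ne x'$, the correlation lies in $[0,1-1/(d+1)]$, so $\operatorname{Var}(G(x')\mid G(x))\ge1/(d+1)$.

**Lemma 3 (Cancellation).** *For each $x$, let $F_x:\mathbb R\to[-M,M]$ be supported in an interval of length $2\rho$ and be orthogonal to all polynomials of degree below $L$. Then, for $\phi:\mathcal X\to[0,1]$,*
$$\mathbb E\Bigl(\sum_x\phi(x)F_x(G(x))\Bigr)^2\le2M^2\sum_x\phi(x).$$

*Proof.* Let $x\ne x'$. Given $G(x)$, the variable $G(x')$ has a normal density $g$ with standard deviation $\varsigma\ge(d+1)^{-1/2}$. Fourier inversion gives $|g^{(L)}|\le L!\,\varsigma^{-L-1}/2$. Expand $g$ about the midpoint of the interval supporting $F_{x'}$. The Taylor polynomial contributes nothing, so
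$$\Bigl|\int F_{x'}g\Bigr|\le M(\rho/\varsigma)^{L+1}\le M2^{-L}\le M/N .$$
The second moment is thus at most $M^2\sum\phi^2+M^2(\sum\phi)^2/N$, which gives the claim. ∎

**Lemma 4 (Points near a threshold).** *Let $T$ be a Gaussian score plus any fixed function on $\mathcal X$. Let $\phi:\mathcal X\to[0,1]$ and $\kappa=2\sqrt\rho$, and set*
$$V^+=\sum_x\phi(x)\mathbf 1\{T(x)\ge-\kappa\},\qquad V^-=\sum_x\phi(x)\mathbf 1\{T(x)>\kappa\}.$$
*Then $\mathbb E[V^+/(1+V^-)]\le3$.*

*Proof.* Put $\chi_x(\theta)=\phi(x)\mathbf 1\{T(x)>\kappa\}/V^-$, with $0/0=0$. Then $\chi_x\ge0$ and $\sum_x\chi_x\le1$.

Let $v_x$ be the shift of $\theta$ that adds $3\kappa(1-d)\sqrt{d+1}$ to $\theta_0$ and $3\kappa\sqrt{d+1}$ to each $\theta_{j,x_j}$. It changes $T(x')$ by $3\kappa(1-\operatorname{dist}(x,x'))$, where dist is the Hamming distance. It therefore raises $T(x)$ by $3\kappa$ and raises no other value. Hence
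$$\chi_x(\theta+v_x)\ge\frac{\phi(x)\mathbf 1\{T(x)\ge-\kappa\}}{1+V^-},$$
where the right side is evaluated at $\theta$.

We have $\|v_x\|^2=36\rho(d^3+1)\le L^{-2}$. Under $\mathcal N(v_x,I)$, the likelihood ratio against $\mathcal N(0,I)$ thus exceeds $2$ with probability at most $e^{-L^2/8}\le1/N$. It follows that $\mathbb E\chi_x(\theta+v_x)\le2\mathbb E\chi_x(\theta)+1/N$. Now sum over $x$. ∎

### B. The hard population

For $1\le t\le r+1$, define
$$\sigma_t=\rho^{4(t-1)},\qquad\lambda_t=\rho^2\sigma_t,\qquad a_t=\rho^3\sigma_t,\qquad I_t=[a_t,a_t+\lambda_t].$$
Let $u_t=\lambda_t^{-1}\mathbf 1_{I_t}$ and $a=a_{r+1}$. Put $w_t=1$ for $t\le r$ and $w_{r+1}=L$, and set
$$f_t(s)=\mathbf 1\{s\ge a\}+\sum_{j=t+1}^{r+1}w_ju_j(s).$$

**Lemma 5 (Hiding a shift).** *For $t\le r$ and $|v|\le a_t/2$, there is a function $c_t(\cdot,v)$ with $|c_t(\cdot,v)|\le u_t$ such that*
$$\Delta_t(s,v)=f_t(s+v)-f_t(s)+c_t(s,v)$$
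*is supported on $s\in[-a_t,a_t+\lambda_t]$ and is orthogonal to all polynomials in $s$ of degree below $L$.*

*Proof.* Let $e(s)=f_t(s+v)-f_t(s)$. The function $f_t$ equals $0$ on $(-\infty,0]$ and $1$ on $[a_t/2,\infty)$. Thus $e$ is supported in $[-a_t,a_t]$. Also $\int e=v$ and $\|e\|_1\le|v|+2(r+L)\le3L$.

Let $\ell_0,\dots,\ell_{L-1}$ be the Legendre polynomials rescaled to $I_t$. They are orthogonal there, with $|\ell_j|\le1$ and $\int_{I_t}\ell_j^2=\lambda_t/(2j+1)$. Markov's polynomial inequality bounds their $l$-th derivatives on $I_t$ by $(2L^2/\lambda_t)^l$. Taylor expansion at $a_t$ gives
$$|\ell_j(s)-\ell_j(a_t)|\le e^{4\rho L^2}-1\le5\rho L^2\qquad(|s|\le a_t).$$
Therefore $|\int e\ell_j|\le|v|+15\rho L^3\le16\rho L^3$. Define
$$c_t(\cdot,v)=-\mathbf 1_{I_t}\sum_{j<L}\frac{2j+1}{\lambda_t}\Bigl(\int e\ell_j\Bigr)\ell_j .$$
This cancels the required moments, and $|c_t|\le16\rho L^5u_t\le u_t$. ∎

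Set $c_t(\cdot,v)=0$ when $|v|>a_t/2$. *Level* $t$ is a pair $G_t,G_t'$ of Gaussian scores, and all these scores are independent. Put $S_0=0$ and $S_t=S_{t-1}+\sigma_t(G_t+\rho G_t')$. With all scores evaluated at $x$, define
$$\Phi_t(x,y)=f_t(yS_t)+\sum_{j\le t}w_ju_j(yS_j)+\sum_{j<t}c_j\bigl(yS_j,\,y(S_{j+1}-S_j)\bigr).$$
The weight $\Phi_t$ depends only on the first $t$ levels. With $M=2L/\lambda_{r+1}=2L^{24r+13}$, we have $|\Delta_t|\le M$ and
$$\mathbf 1\{yS_t\ge a\}\le\Phi_t\le M,\qquad\Phi_{t+1}-\Phi_t=\Delta_t\bigl(yS_t,\,y(S_{t+1}-S_t)\bigr).\tag{1}$$
Write $|\Phi_t|$ for the total weight.

Let $\Omega$ be the event that the following hold for every $t\le r+1$:

- $|G_t|$ and $|G_t'|$ are at most $\rho^{-1/2}$ everywhere;
- at most $N/2$ points satisfy $|S_t(x)|<a$.

Each $S_t(x)$ has density at most $0.4$. Gaussian tails and Markov's inequality give
$$M\Pr(\Omega^c)\le M(r+1)\bigl(4Ne^{-1/(2\rho)}+2a\bigr)\le1/8,\tag{2}$$
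since $Ma=2L^{-5}$ and $\ln M\le L^2$.

On $\Omega$, we have $|\Phi_t|\ge N/2$ and
$$|S_{t'}-S_t|\le2\rho^{-1/2}\sigma_{t+1}\le a_t/2\qquad(t'>t).$$
Consequently $\Phi_{r+1}(x,y)>0$ implies $yS_{r+1}(x)\ge a$. Also $|S_{r+1}|\le2\rho^{-1/2}$. Thus, on $\Omega$, the law $P_*\propto\Phi_{r+1}$ is separable with margin $\rho^{4r+4}\ge L^{-48r}$.

We also use the laws $P_t\propto\Phi_t+\eta$ with $\eta=\rho/N$. They have full support for every value of the levels, and
$$P_t(z)/P_{t'}(z)\le2N(M+1)/\eta\le e^{L^2}.\tag{3}$$

### C. One channel cannot detect the next level

**Lemma 6.** *Let $t\le r$. Let $W$ be a channel of ambiguity at least $k$ that depends only on the levels before $t$. Then*
$$\mathbb E\bigl[\mathbf 1_\Omega H^2(P_tW,P_{t+1}W)\bigr]\le416M^2/k .$$

*Proof.* Condition on the levels before $t$. Fix a label $y$ and a function $\phi:\mathcal X\to[0,1]$, and put
$$\beta=\sum_x\phi(x)\Phi_t(x,y),\qquad\beta'=\sum_x\phi(x)\Phi_{t+1}(x,y).$$
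Let $T=y(S_{t-1}/\sigma_t+G_t)$, and define $V^\pm$ as in Lemma 4. On $\Omega$, we have $|yS_t/\sigma_t-T|\le\sqrt\rho$. By (1) and the support of $\Delta_t$, on $\Omega$,
$$\beta\ge V^-,\qquad\beta'-\beta=\sum_x\phi(x)\mathbf 1\{T(x)\ge-\kappa\}F_x(G_t'(x)).$$
Here, with $v(x)=y(S_{t+1}-S_t)(x)$, we take
$$F_x(s)=\Delta_t\bigl(\sigma_tT(x)+y\rho\sigma_ts,\ v(x)\bigr)$$
if $|v(x)|\le a_t/2$, and $F_x=0$ otherwise.

Neither $T$ nor $v$ involves $G_t'$. By Lemma 5, the functions $F_x$ meet the hypotheses of Lemma 3. Apply Lemma 3 to $G_t'$ and then Lemma 4 to $yG_t$. This gives
$$\mathbb E\Bigl[\mathbf 1_\Omega\frac{(\beta'-\beta)^2}{1+\beta}\Bigr]\le2M^2\,\mathbb E\frac{V^+}{1+V^-}\le6M^2 .$$
Considering $\beta\ge1$ and $\beta<1$ separately shows that
$$(\sqrt\beta-\sqrt{\beta'})^2\le1+2(\beta'-\beta)^2/(1+\beta).$$
Hence $\mathbb E[\mathbf 1_\Omega(\sqrt\beta-\sqrt{\beta'})^2]\le13M^2$.

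The function $(\sqrt\beta-\sqrt{\beta'})^2$ is homogeneous and subadditive in $(\beta,\beta')$. Apply the last bound to $\phi=W(o\mid\cdot,y)/\max_zW(o\mid z)$ for every output $o$ and both labels. For the vectors $\xi_s=\sqrt{(\Phi_s+\eta)W}$, we obtain
$$\mathbb E\bigl[\mathbf 1_\Omega\|\xi_t-\xi_{t+1}\|^2\bigr]\le26M^2\cdot2N/k .$$
The Hellinger distance in question is the distance between these vectors after normalization. It is at most $2\|\xi_t-\xi_{t+1}\|/\|\xi_t\|$, and $\|\xi_t\|^2\ge N/2$ on $\Omega$. ∎

### D. A simulated transcript

Fix the levels. For a history $h_t$ in which respondent $i$ sent $m_{i,1},\dots,m_{i,t}$, put
$$\pi_i(h_t\mid z)=\prod_{s\le t}K_{i,s}(m_{i,s}\mid z,h_{s-1}).$$
Let $\mathbb P$ be the law of $h_r$ under the population $P_{r+1}$. Let $\mathbb Q$ be its law when every respondent $i$ follows the *simulated rule*: in round $t$, she sends $m_{i,t}$ with probability
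$$P_t[\pi_i(h_t\mid\cdot)]\,/\,P_t[\pi_i(h_{t-1}\mid\cdot)].$$
This is the conditional law of her message for an honest respondent drawn from $P_t$. The denominator is positive on every history that occurs. The law $\mathbb Q$ does not depend on level $r+1$.

**Lemma 7.** $\mathbb E[\mathbf 1_\Omega\,\mathrm{KL}(\mathbb Q\|\mathbb P)]\le nL^5M^2/k$.

*Proof.* Let $\mathbb Q_i$ be the law when respondent $i$ is honest with a record from $P_{r+1}$ and the others are simulated. Each of these laws is the probability of $h_0$ times one factor per respondent. Therefore
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_i\mathrm{KL}(\mathbb Q\|\mathbb Q_i),\qquad\frac{\mathbb Q}{\mathbb Q_i}=\prod_{t=1}^r\frac{P_t[\pi_i(h_t\mid\cdot)]}{P_{t+1}[\pi_i(h_t\mid\cdot)]}\le e^{rL^2},$$
where the last step uses (3). The standard inequality $\mathrm{KL}(Q\|P)\le(2+\ln\max Q/P)H^2(Q,P)$ from [19] gives
$$\mathrm{KL}(\mathbb Q\|\mathbb Q_i)\le(2+rL^2)H^2(\mathbb Q,\mathbb Q_i).$$

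Keep the other respondents simulated. Let $\mathbb Q_i^t$ be the law when respondent $i$ has a record from $P_t$, is honest through round $t$, and is simulated afterwards. Then $\mathbb Q_i^1=\mathbb Q$ and $\mathbb Q_i^{r+1}=\mathbb Q_i$. By the definition of the simulated rule, $\mathbb Q_i^{t+1}$ also arises when she has a record from $P_{t+1}$ and is honest only through round $t$.

Let $W_{i,t}$ be the channel from her record to $(h_{t-1},m_{i,t})$ when she is honest and the others are simulated. It has ambiguity at least $k$, and it depends only on the levels before $t$. The laws $\mathbb Q_i^t$ and $\mathbb Q_i^{t+1}$ are the images of $P_tW_{i,t}$ and $P_{t+1}W_{i,t}$ under the same kernel. Data processing and the triangle inequality give
$$H^2(\mathbb Q,\mathbb Q_i)\le r\sum_{t=1}^rH^2(P_tW_{i,t},P_{t+1}W_{i,t}).$$
Apply Lemma 6 and use $416r^2(2+rL^2)\le L^5$. ∎

### E. Proof of Theorem 1

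Suppose that $n<kL^{-160r}$. Every channel has ambiguity at most $2N$, so $k\le2N$. On $\Omega$, let $\mathbb P_*$ be the law of the transcript under $P_*$. Since $\mathrm{TV}(P_*,P_{r+1})\le4\eta$ on $\Omega$, Pinsker's inequality and Lemma 7 give
$$M\,\mathbb E[\mathbf 1_\Omega\mathrm{TV}(\mathbb Q,\mathbb P_*)]\le\sqrt{nL^5M^4/(2k)}+4n\eta M\le1/8.\tag{4}$$
Here we used $L^5M^4\le16L^{153r}$.

Define
$$\Gamma=\sum_{x,y}y\hat\psi(x)\Phi_{r+1}(x,y).$$
We bound its mean in two ways, with the levels random and the transcript drawn from $\mathbb Q$.

Always $|\Gamma|\le|\Phi_{r+1}|\le2NM$. On $\Omega$, the protocol's guarantee says that $\Gamma$ has mean at least $2\epsilon|\Phi_{r+1}|$ under $\mathbb P_*$. By (2) and (4),
$$\mathbb E\Gamma\ge2\epsilon\,\mathbb E|\Phi_{r+1}|-N .$$
The variance of $S_{r+1}(x)$ lies in $[1,1.01]$, so its density is at least $0.35$ on $\pm I_{r+1}$. Thus $\mathbb E|\Phi_{r+1}|\ge0.7NL$, and $\mathbb E\Gamma\ge139rN$.

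For the opposite bound, the indicator term of $\Phi_{r+1}$ contributes at most $N$. Each term $u_j+c_j\le2u_j$ with $j\le r$ contributes at most $1.6N$ in expectation. What remains is
$$L\sum_x\hat\psi(x)\bigl[u_{r+1}(S_{r+1}(x))-u_{r+1}(-S_{r+1}(x))\bigr].$$
Under $\mathbb Q$, level $r+1$ is independent of $\hat\psi$ and the earlier levels jointly. Let $g$ be the normal density of $S_{r+1}(x)-S_r(x)$, so that $\|g'\|_1\le0.8/\sigma_{r+1}$. Given the earlier levels, the mean of the bracket has absolute value at most
$$\int_{-2\lambda_{r+1}}^{2\lambda_{r+1}}|g'(s-S_r(x))|\,ds .$$
The expectation of this integral is at most $4\lambda_{r+1}\cdot0.4\,\|g'\|_1\le2\rho^2$. Hence
$$\mathbb E\Gamma\le N(1+1.6r+2L\rho^2)\le4rN,$$
which is a contradiction. ∎

### F. Proof of Corollary 1

We may assume $n\le2N$. Take a population separated by $S$ with margin $L^{-48r}$, and redraw its labels from the logistic model with score $L^{49r}S$. Each label changes with probability at most $e^{-L}$, and the new Bayes error is at most $e^{-L}$. On the original population, the protocol therefore has expected error at most
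$$1/2-2\epsilon+(n+2)e^{-L}\le1/2-\epsilon .$$
Theorem 1 applies. ∎

## Appendix B. Proofs for Section IV

Scores form a vector space of dimension at most $pd$. By Sauer's lemma [20], there are at most $(N+1)^{pd}$ sets of the form $\{S>0\}$. The same bound holds for classifiers of the form $\operatorname{sign}S$.

### A. Proof of Lemma 1

Assume that $\mathcal U$ is nonempty. Put $\mathcal V=\mathcal U\times\{\pm1\}$ and $m=\lfloor2N/k\rfloor$, so that $m\ge\max(2,N/k)$. For each respondent independently, list $\mathcal V$ in uniformly random order, followed by the other records in a fixed order. Partition the list by position modulo $m$. Each part has at least $k$ records, of which at most
$$s=\lceil|\mathcal V|/m\rceil\le1+2k|\mathcal U|/N$$
belong to $\mathcal V$. Two distinct records of $\mathcal V$ share a part with a probability $\zeta\le1/m$ that does not depend on the pair.

For a linear classifier $\psi$, let $f_\psi(x,y)=y\psi(x)\mathbf 1\{x\in\mathcal U\}$. This function sums to zero over $\mathcal V$. For a report $A$, put $D_\psi=\sum_{z\in A}f_\psi(z)$. Whether or not $Z\in\mathcal V$,
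$$\mathbb E[D_\psi\mid Z]=(1-\zeta)f_\psi(Z).$$

Condition on $Z$ and its position. The other terms of $D_\psi$ are at most $s$ signs sampled without replacement, and the conditional mean of $D_\psi$ lies in $[-1,1]$. By Hoeffding's bounds [21], the centered $D_\psi$ is sub-Gaussian with variance proxy $s+1$. The expected largest deviation of its sample mean, over all linear $\psi$, is thus $O(\sqrt{(s+1)d^2/n})$.

Output the $\psi$ with the largest sample mean. We have $1-\zeta\ge1/2$ and
$$P[f_\psi]=P(X\in\mathcal U)-2P(X\in\mathcal U,\ \psi(X)\ne Y).$$
Some linear classifier has zero error, so $n=O((s+1)d^2)$ suffices. ∎

### B. Proof of Lemma 2

Identify points with their indicator codes in $\{0,1\}^q$. Scores are then linear functions, and each code has exactly $b$ ones.

From the points that remain, repeatedly remove a basis of their span with the largest Gram determinant. This produces disjoint bases $T_1,T_2,\dots$, each of size at most $q$. Their Gram determinants are integers in $[1,b^q]$, by Hadamard's inequality. Group the bases by their size and by the integer part of the base-4 logarithm of their determinant. There are at most $q(1+q\log_4b)\le q^3$ groups.

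Let $B$ be the union of one group, and let $T_*$ be its earliest basis. The bases in the group have nested spans of equal dimension, so they span the same space. Every point of $B$ was available when $T_*$ was chosen.

Take a basis $T$ in the group and a point $x\in B$. Replacing one element of $T$ by $x$ gives a Gram determinant at most that of $T_*$, and hence at most four times that of $T$. By Cramer's rule, $x=\sum_{v\in T}c_vv$ with $|c_v|\le2$. Summing coordinates gives $\sum c_v=1$. The oscillation of any score on $B$ is therefore at most $2q$ times its oscillation on $T$.

If the oscillation on $B$ is $\omega>0$, an interval of length $\omega/(3q)$ must miss the score of some point in each basis of the group. Each basis has at most $q$ points, so $B$ is balanced. ∎

### C. Proof of Theorem 2

Part (a) is Lemma 1 with $\mathcal U=\mathcal X$. For part (b), our choices give $r,b,q=O(d^{1/6})$. For large $d$, we thus have $Jq^3\le d^2$ and $J_0\ge d/(16rb)\ge1$.

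*Privacy.* Given $(j,y_0)$, the answers partition $\mathcal Z$. An informative answer has $|B_j|\ge k$ records. The remaining answer contains all $N$ records with label $-y_0$. The protocol is therefore a $k$-partition protocol.

*Errors before the last round.* Say that $S$ *violates* a report if the report is informative and $yS(x)\le0$ for all its records. A separating score violates no report, so Step 2 has a solution.

Violations depend on $S$ only through the sets $\{S>0\}$ and $\{S<0\}$. Put $\tau=\epsilon/(32r)$, and in each round $t<r$ use
$$\bigl\lceil\tau^{-1}\bigl(2pd\ln(N+1)+\ln(1/\tau)\bigr)\bigr\rceil$$
respondents. Condition on the earlier rounds. By a union bound, with probability at least $1-\tau$, the score $S_t$ violates a fresh report with probability at most $\tau$.

Suppose that round $t$ mislabels a record $(x,y)$. Then $yS_t(x)\le-R$, where $R$ belongs to the active box containing $x$. That box has at least $J/2-J_0\ge J/4$ open factors that are not top factors, and each has oscillation at most $R$. If $j$ indexes one of them and $y_0=y$, then $S_t$ violates the report of this record. This happens with probability at least $1/8$.

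The expected mass mislabeled in round $t$ is thus at most $8\tau+\tau$. These rounds together contribute less than $\epsilon/2$ to the expected error. They use $O(r^2d^2)=O(d^3)$ respondents.

*The active set shrinks.* We use the Kolmogorov–Rogozin inequality [22]. Write $Q(\xi,\ell)=\sup_s\Pr(\xi\in[s,s+\ell])$. There is an absolute constant $C_0$ such that, for independent variables $\xi_j$ and any $\ell>0$,
$$Q\Bigl(\sum_j\xi_j,\ell\Bigr)\le C_0\Bigl(\sum_j\bigl(1-Q(\xi_j,\ell)\bigr)\Bigr)^{-1/2}.$$

Consider an active box with $R>0$. On each child, the oscillation of $S_t$ is at most $R$. Every child that is not labeled therefore lies in $\{|S_t|\le2R\}$.

Under the uniform law on the box, the contributions of the blocks to $S_t$ are independent. The $J_0$ top factors are balanced and have oscillation at least $R$, so each has $Q(\xi_j,R/(3q))\le1-1/q$. Cover $[-2R,2R]$ by $12q$ intervals of length $R/(3q)$. The fraction of the box left unlabeled is then at most
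$$12qC_0\sqrt{q/J_0}=O\bigl(b^2\sqrt{r/d}\bigr)=O(d^{-1/12})\le d^{-1/15}$$
for large $d$. After $r-1$ rounds, at most $Nd^{-(r-1)/15}$ points are active.

*Few points are deferred.* Fix the fitted scores and a block $j$, and fix all attributes outside that block. The resulting fiber has $p^b$ points. A box meets the fiber either not at all or in a copy of its factor $B_j$.

At initialization, and at each refinement in which it is not a top factor, an open factor produces at most $Jq^3\le d^2$ balanced pieces. At most $2d^{2r}$ balanced pieces are therefore ever produced on the fiber. Those of size below $k$ cover at most a fraction
$$2kd^{2r}/p^b\le1/(4k)$$
of it. For a uniform point of $\mathcal X$, the expected number of blocks closed because a piece was too small is thus at most $J/(4k)$.

A deferred point has more than $J/2$ closed blocks. At most $rJ_0\le J/4$ of them were closed as top factors, so more than $J/4$ were closed for being too small. By Markov's inequality, at most $N/k$ points are deferred.

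*The last round.* We have shown that
$$|\mathcal U|/N\le d^{-(r-1)/15}+1/k .$$
By Lemma 1, $O(d^2+kd^{2-(r-1)/15})$ further respondents label $\mathcal U$ with expected error at most $\epsilon/2$. If $r$ was reduced at the outset, then $kd^{-(r-1)/15}\le1$ for the reduced value, and the stated bound still holds. ∎

### D. Proof of Corollary 2

The right inequality is Theorem 2(b) with $\epsilon=1/4$. For the left inequality, apply Theorem 1 with $\epsilon=1/4$. If $r\le d$ and $d$ is large, then $L\le d^3$, which gives the bound. If $r>d$, then $kd^{-480r}\le1\le n^*(r,k)$.

The hypothesis of (i) implies $d^r=k^{o(1)}$. The claim follows from the left inequality and Theorem 2(a).

For (ii), the left inequality shows that $n^*(r,k)\le d^A$ requires $r\ge(\log k/\log d-A)/480$. The right inequality shows that $r=1+\lceil15\log k/\log d\rceil$ suffices. ∎
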